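\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\cuth}{\widehat{\mathrm{cut}}}
\newcommand{\Eh}{\widehat{\mathcal E}_\gamma}
\newcommand{\Lh}{\widehat\Lambda}
\newcommand{\V}{\mathcal V}

\begin{document}
\title{Spectral Sure Screening for Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thresholding a correlation matrix can miss almost every edge of a Gaussian graphical model. We show that it nevertheless preserves every cut. If the covariance matrix has eigenvalues bounded above and below and the edges are not too weak, then the thresholded graph is spectrally equivalent to the conditional dependence graph. No faithfulness or irrepresentability condition is needed. We then drop the condition on edge strength and determine how well the Laplacian of the graph can be learned. Up to a constant multiplicative factor, the minimax additive error from $n$ observations on $p$ features with maximum degree $d$ is of order
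$\min\{1,\ n^{-1}d_*\log(ep\log p/d_*^2)\}$, where $d_*=\min\{d,\sqrt{p\log p}\}$.
This rate is attained by marginal screening, in $O(np^2)$ operations. In particular, order $\sqrt{p\log p}$ observations suffice to approximate all $2^p$ cuts with no sparsity at all, even when testing any one edge would take order $p$ observations. We also show that thresholding retains a fixed share of every cut of an Ising model, at any temperature.
\end{abstract}

\section{Introduction}

Two kinds of network are commonly built from high-dimensional data. A correlation network joins features whose sample correlation is large. It is cheap to compute, and is a standard tool for finding modules of genes or brain regions \citep{zhang,masuda}. A graphical model joins features that are dependent given all the others. It is usually the object of scientific interest, but is harder to estimate. This article asks what the first network says about the second.

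Let $X\sim N_p(0,\Sigma)$ and $\Theta=\Sigma^{-1}$. The conditional dependence graph has edge set $\mathcal E=\{(a,b):a\ne b,\ \Theta_{ab}\neq0\}$. When it is sparse, it can be estimated by neighborhood selection \citep{mb}, by the graphical lasso \citep{fht,ravikumar}, or by screening conditional correlations \citep{anandkumar,huang}. Sparsity is essential here: unless the maximum degree $d$ is small compared with the sample size $n$, even one entry of $\Theta$ cannot be estimated consistently \citep{ren}.

Building on \citet{fanlv}, \citet{luo} proposed to estimate $\mathcal E$ by thresholding the sample covariance matrix, and called this GRASS. They proved that GRASS retains every edge, assuming that every edge has a large \emph{marginal} correlation. They also found it competitive with far more elaborate methods in experiments. Their assumption is a form of faithfulness, and it can fail badly. Let $X_1,\dots,X_{p-1},\epsilon$ be independent standard normals, and let
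\begin{equation}\label{collider}
X_p=(X_1+\dots+X_{p-1})/\sqrt{p-1}+\epsilon .
\end{equation}
The eigenvalues of $\Sigma$ lie in $[1/3,3]$ and the graph is complete, yet only $p-1$ of its edges have nonzero correlation.

Later work has clarified the role of thresholding under further structure. \citet{tan} recover the connected components when all within-component correlations are large. \citet{devijver} select a block-diagonal model from among those produced by thresholding. \citet{fattahi} give conditions under which thresholding and the graphical lasso have the same support. These results do not describe how a correlation network relates to a general conditional dependence graph.

We show that the two graphs have the same cuts, up to constant factors. More strongly, their Laplacians are equivalent in the sense used for spectral sparsification \citep{spielman}. There are three main findings.
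\begin{enumerate}
\item With faithfulness replaced by the usual lower bound on the nonzero entries of $\Theta$, GRASS is spectrally equivalent to the true graph, and the true edges it retains carry a fixed share of every cut (Theorems~\ref{thm:pop} and~\ref{thm:grass}).
\item With no condition on edge strength, a reweighted form of GRASS approximates the Laplacian at the minimax rate, for every degree and every sample size (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The required sample size stops growing at $d=\sqrt{p\log p}$. Thus the cuts of a dense graph can be learned long before its edges.
\item Cuts are also retained in Ising models, with no correlation decay (Theorem~\ref{thm:ising}).
\end{enumerate}
We are not aware of an earlier guarantee for all cuts of a dense Gaussian graphical model when $n\ll p$.

Several ingredients have precedents. One inequality in Theorem~\ref{thm:pop} is a quantitative form of the inequality $\Theta\circ\Sigma\succeq I$ of \citet{fiedler}. \citet{frw} combined thresholding with unbiased estimates of squared covariances to estimate a single quadratic functional of a sparse $\Sigma$. Rates of our shape arise in sparse signal detection \citep{ingster,collier,liu}, and our lower bounds use the second moment method of that literature. Our upper bound builds on the analysis of masked covariance matrices by \citet{levina} and \citet{cgt}.

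Section~\ref{sec:method} defines the target and the estimators, and Section~\ref{sec:theory} gives their properties. Section~\ref{sec:glasso} draws consequences for the graphical lasso. Section~\ref{sec:ising} treats Ising models, and Section~\ref{sec:disc} is a discussion.

\section{Spectral Sure Screening}\label{sec:method}

For a symmetric $p\times p$ matrix $W$, let $L(W)=\mathrm{diag}(W\mathbf 1)-W$, so that
\[
f^TL(W)f=\sum_{a<b}W_{ab}(f_a-f_b)^2 .
\]
We write $\circ$ for the entrywise product and identify a set of pairs with its adjacency matrix. Our target is the Laplacian of the conditional dependence graph,
\[
\Lambda=L(\Theta\circ\Theta).
\]
It encodes every cut, since
\[
\cut(A)\equiv\sum_{a\in A,\,b\notin A}\Theta_{ab}^2=\mathbf 1_A^T\Lambda\mathbf 1_A .
\]
We call $\Lh$ an \emph{$(R,\delta)$-approximation} if
\begin{equation}\label{approx}
R^{-1}\Lambda-\delta I\preceq\Lh\preceq R\Lambda+\delta I .
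\end{equation}
In that case $\cuth(A)\equiv\mathbf 1_A^T\Lh\mathbf 1_A$ determines $\cut(A)$ up to the factor $R$ and an additive error $\delta|A|$, for all $A$ at once. Each eigenvalue of $\Lambda$ is likewise determined up to $R$ and $\delta$.

Let $\mathbf X$ be an $n\times p$ matrix of independent draws of $X$, and let $S=\mathbf X^T\mathbf X/n$. The GRASS estimate of \citet{luo} is
\[
\Eh=\{(a,b):a\neq b,\ |S_{ab}|>\gamma\}.
\]

When the edges are weak, a threshold that excludes all noise also excludes the signal. We therefore use a lower threshold, and weight the retained pairs so that the false positives cancel. Throughout, $p\geq3$ and $\ell=\log p$. Given a degree bound $d\ge 1$, put
\begin{equation}\label{psi}
d_*=\min\{d,\sqrt{p\ell}\},\qquad \psi=d_*\log\frac{ep\ell}{d_*^2},\qquad \tau^2=C_0\log\frac{ep\ell}{d_*^2},
\end{equation}
where $C_0$ is a constant. The procedure is as follows.
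\begin{list}{}{}
\item Step 1: Form sample covariance matrices $S^{(0)},S^{(1)},S^{(2)}$ from three disjoint sets of $m=\lfloor n/3\rfloor$ observations.
\item Step 2: If $d<\sqrt{p\ell}$, let $B$ be the GRASS estimate computed from $S^{(0)}$ with threshold $\tau/\sqrt m$. Otherwise, let $B$ contain all pairs $a\ne b$.
\item Step 3: Return $\Lh=L(B\circ S^{(1)}\circ S^{(2)})$.
\end{list}
The cost is that of computing $S$. The choice $d=p$ is valid for every graph and involves no tuning parameter.

\section{Theoretical Properties}\label{sec:theory}

All proofs are deferred to the Appendix. We start from the following assumption.

\begin{assumption}\label{a1}
For some $0<\alpha\le\beta$, we have $\alpha I\preceq\Sigma\preceq\beta I$.
\end{assumption}

Under Assumption~\ref{a1}, the weight $\Theta_{ab}^2$ is within a constant factor of the squared partial correlation. Define the set of \emph{visible} edges by
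\[
\V=\{(a,b):a\ne b,\ -\Theta_{ab}\Sigma_{ab}>\alpha^2\Theta_{ab}^2/2\}\subseteq\mathcal E .
\]
On these edges the marginal and partial correlations agree in sign, and $|\Sigma_{ab}|>\alpha^2|\Theta_{ab}|/2$.

\begin{theorem}\label{thm:pop}
Under Assumption~\ref{a1},
\begin{gather}
\alpha^4\Lambda\preceq L(\Sigma\circ\Sigma)\preceq\beta^4\Lambda,\qquad L(-\Theta\circ\Sigma)\succeq\alpha^2\Lambda,\label{pop1}\\
L(\V\circ\Sigma\circ\Sigma)\succeq\frac{\alpha^4}{4}\Lambda,\qquad L(\V\circ\Theta\circ\Theta)\succeq\frac{\alpha^4}{4\beta^4}\Lambda .\label{pop2}
\end{gather}
\end{theorem}

Thus cancellation can hide most of the edges, as in \eqref{collider}, but the visible edges always carry a fixed share of the weight of each cut. To transfer this to GRASS, we use the standard condition on edge strength.

\begin{assumption}\label{a2}
For some $0<\kappa\le1/\alpha$, we have $|\Theta_{ab}|\ge\kappa$ for all $(a,b)\in\mathcal E$.
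\end{assumption}

\begin{theorem}\label{thm:grass}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and let $\sigma^2=\max_a\Sigma_{aa}$. If $0<\gamma\le\alpha^2\kappa/3$ and $n\ge C\sigma^4\ell/\gamma^2$ for a sufficiently large absolute constant $C$, then with probability at least $1-p^{-2}$,
\[
\frac{\alpha^4}{9}\Lambda\preceq L(\Eh\circ S\circ S)\preceq4\beta^4\Lambda
\qquad\text{and}\qquad
L(\Eh\circ\Theta\circ\Theta)\succeq\frac{\alpha^4}{4\beta^4}\Lambda .
\]
\end{theorem}

The last inequality is a sure screening property for cuts. The upper bound is the corresponding size control: at most $4\beta^4\cut(A)/\gamma^2$ selected pairs cross any cut $A$. The sample size involves neither the degree nor $\beta$.

Assumption~\ref{a2} rules out graphs in which dependence is spread over many undetectable edges. Our main result removes it.

\begin{theorem}\label{thm:upper}
There are constants $C_0$ and $C$, depending only on $\alpha$ and $\beta$, with the following property. Suppose that Assumption~\ref{a1} holds, the graph has maximum degree at most $d$, and $n\ge C\psi$. Then with probability at least $1-Cp^{-2}$,
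\begin{equation}\label{main}
\frac{\alpha^4}{16}\Lambda-\frac{C\psi}{n}I\ \preceq\ \Lh\ \preceq\ 2\beta^4\Lambda+\frac{C\psi}{n}I .
\end{equation}
The upper bound holds even if the maximum degree exceeds $d$.
\end{theorem}

For $d\le p^{1/2-\varepsilon}$, the additive error is of order $d\ell/n$. This is the squared error of estimating one row of $\Theta$ by sparse regression, so marginal screening loses nothing in rate. For larger $d$ the two problems separate. Estimating a dense row requires $n$ of order $p$, whereas $\psi\le C\sqrt{p\ell}$ for every $d$.

As an example, let $\Theta$ have ten diagonal blocks of size $s=p/10$, each equal to $I+H/(2\sqrt s)$ for a symmetric Hadamard matrix $H$. Deleting one edge changes the distribution by $O(1/p)$ in Kullback--Leibler divergence. Hence no edge can be tested with $n=o(p)$, even if all other entries are known. The nonzero eigenvalues of $\Lambda$ equal $1/4$, so \eqref{main} is informative as soon as $n$ is a large multiple of $\sqrt{p\ell}$.

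The degree need not be known. Write $\Lh_j$ and $\psi_j$ for the estimate and the rate with degree bound $2^j$, where $1\le 2^j\le 2p$, and estimate $f^T\Lambda f$ by
\[
\max_{j:\ n\ge C\psi_j}\big\{f^T\Lh_jf-C\psi_j\|f\|^2/n\big\}.
\]
Suppose that $n\ge 2C\psi$. Some $j$ has $2^j\geq d$ and $\psi_j\le2\psi$. Therefore, with high probability, this maximum lies between $\alpha^4f^T\Lambda f/16-4C\psi\|f\|^2/n$ and $2\beta^4f^T\Lambda f$ for all $f$.

We next show that no procedure improves on the rate in Theorem~\ref{thm:upper}, whatever its computational cost. The condition $\alpha<1<\beta$ below only fixes the scale.

\begin{theorem}\label{thm:lower}
Fix $\alpha<1<\beta$. There are constants $c>0$ and $p_0$ such that the following hold for all $p\ge p_0$, $n\ge1$ and $R\ge1$.
\begin{enumerate}
\item[(a)] Let $d\ge1$ and $\delta\le(c/R)\min\{\psi/n,1\}$. For every estimator, there is a model of maximum degree at most $d$ satisfying Assumption~\ref{a1} under which \eqref{approx} fails with probability at least $1/4$.
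\item[(b)] Let $\delta\le(c/R)\min\{\sqrt p/n,1\}$. For every estimator $\cuth$ of the cut function, there is a model satisfying Assumption~\ref{a1} under which the statement
\begin{equation}\label{weak}
R^{-1}\cut(A)-\delta p\le\cuth(A)\le R\,\cut(A)+\delta p\quad\text{for all }A
\end{equation}
fails with probability at least $1/4$.
\end{enumerate}
\end{theorem}

Since $\Lambda\preceq2\alpha^{-2}I$, the zero matrix has constant additive error. Hence, for each fixed $R\ge\max\{16/\alpha^4,2\beta^4\}$, the minimax value of $\delta$ is of order $\min\{\psi/n,1\}$. Part (b) shows that order $\sqrt p$ observations are needed even if one cares only about cuts whose weight is proportional to $p$.

\section{Connection with the Graphical Lasso}\label{sec:glasso}

The graphical lasso with penalty $\gamma$ has the same connected components as $\Eh$ \citep{witten,mazumder}. \citet{luo} used this to pass consistency from the graphical lasso to the components of GRASS, under the irrepresentability condition of \citet{ravikumar}. Theorem~\ref{thm:grass} lets us argue in the other direction. Equivalent Laplacians have the same null space, so both procedures find the true components without irrepresentability.

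A connected graph can still be divided into weakly dependent blocks, with the graphical lasso applied to each \citep{hsieh,tan}. For a partition $\Pi$ of the features, let $\mathcal I(\Pi)$ be the Kullback--Leibler divergence of the law of $X$ from the product of its marginals on the blocks. This is the information lost by the division. For two blocks, it is their mutual information.

\begin{corollary}\label{cor}
Under Assumption~\ref{a1} and on the event \eqref{main}, there is a constant $C'$ depending only on $\alpha$ and $\beta$ such that, for every $A$,
\[
\frac{\cuth(A)}{C'}-\frac{C'\psi|A|}{n}\le\mathcal I(\{A,A^c\})\le C'\,\cuth(A)+\frac{C'\psi|A|}{n},
\]
where negative values of $\cuth(A)$ are replaced by zero. Moreover, if $\widehat\Pi$ minimizes $\sum_{A\in\Pi}\cuth(A)$ over any family $\mathcal P$ of partitions, then
\[
\mathcal I(\widehat\Pi)\le C'\min_{\Pi\in\mathcal P}\mathcal I(\Pi)+C'p\psi/n .
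\]
\end{corollary}

The family may, for instance, consist of all partitions with a given maximum block size. The bound does not depend on how large the family is.

\section{Extension to Ising Models}\label{sec:ising}

Now let $X\in\{-1,1\}^p$ have probability mass function proportional to $\exp(\sum_{a<b}J_{ab}x_ax_b+\sum_ah_ax_a)$, where $J$ is symmetric with zero diagonal. Write $\Sigma$ for its covariance matrix, and let $\cut_J(A)=\sum_{a\in A,b\notin A}J_{ab}^2$. In this section GRASS is applied to the centered sample covariance matrix.

\begin{theorem}\label{thm:ising}
Suppose that $|h_a|+\sum_b|J_{ab}|\le w$ for all $a$, and let $\alpha=\{(1+w)\cosh^2w\}^{-1}$. Then for every $A$,
\begin{equation}\label{ising}
\sum_{a\in A,\,b\notin A}J_{ab}\Sigma_{ab}\ge\alpha^2\cut_J(A).
\end{equation}
Suppose further that each nonzero $|J_{ab}|$ is at least $\kappa\in(0,w]$, that $\gamma=\alpha^2\kappa/3$, and that $n\ge C\ell/\gamma^2$ for a sufficiently large absolute constant $C$. Then with probability at least $1-p^{-2}$, $\Eh$ has the true connected components and
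\[
\sum_{a\in A,\,b\notin A,\,(a,b)\in\Eh}J_{ab}^2\ge\frac{\alpha^2\kappa}{2}\cut_J(A)\quad\text{for all }A .
\]
\end{theorem}

Here $w$ may be any constant, and the couplings may have any signs. For a single node $A=\{a\}$, inequality \eqref{ising} is close to the result of \citet{bresler} that every non-isolated node has an influential neighbor. Theorem~\ref{thm:ising} applies to all sets, with a constant that does not depend on their size.

\section{Discussion}\label{sec:disc}

A correlation network cannot be trusted edge by edge without a faithfulness assumption. For well-conditioned Gaussian models, however, its cuts and its Laplacian spectrum reflect those of the conditional dependence graph. These are the quantities on which module detection relies. Our results therefore give a justification for finding modules from squared correlations, and show that this can succeed with far fewer observations than edge recovery requires.

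The guarantees have two limitations. They hold up to multiplicative factors that grow with $\beta/\alpha$, which we have not tried to optimize. For Ising models we have bounded cuts from below only, and have not proved an analogue of Theorem~\ref{thm:upper}.

\appendix
\section{Appendix}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|M\|_{\max}$ for the largest absolute entry, and $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$. We use two elementary facts. First, $L(W)\preceq L(W')$ whenever $W\le W'$ entrywise. Second, $L(W)\preceq2rI$ if $W\ge0$ has row sums at most $r$.

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:pop}}
\begin{proof}
Fix $f$ and let $D=\mathrm{diag}(f)$. The commutators $K=D\Theta-\Theta D$ and $K'=D\Sigma-\Sigma D$ have entries $(f_a-f_b)\Theta_{ab}$ and $(f_a-f_b)\Sigma_{ab}$. Since $\Sigma\Theta=I$, we have $K'=-\Sigma K\Sigma$. Therefore
\begin{gather*}
2f^T\Lambda f=\|K\|_F^2,\qquad 2f^TL(\Sigma\circ\Sigma)f=\|\Sigma K\Sigma\|_F^2,\\
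2f^TL(-\Theta\circ\Sigma)f=\mathrm{tr}(K^T\Sigma K\Sigma)=\|\Sigma^{1/2}K\Sigma^{1/2}\|_F^2 ,
\end{gather*}
which gives \eqref{pop1}.

Pairs outside $\V$ contribute at most $\alpha^2f^T\Lambda f/2$ to $f^TL(-\Theta\circ\Sigma)f$. So the pairs in $\V$ contribute at least that much. By the Cauchy--Schwarz inequality,
\[
\frac{\alpha^4}{4}(f^T\Lambda f)^2\le f^TL(\V\circ\Theta\circ\Theta)f\cdot f^TL(\V\circ\Sigma\circ\Sigma)f .
\]
The two factors on the right are at most $f^T\Lambda f$ and $\beta^4f^T\Lambda f$, respectively. Using each bound in turn gives \eqref{pop2}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:grass}}
\begin{proof}
We have $\gamma\le\alpha/3\le\sigma^2$. Bernstein's inequality and a union bound give $\|S-\Sigma\|_{\max}\le\gamma/2$ with probability at least $1-p^{-2}$. On $\V$ we have $|\Sigma_{ab}|>3\gamma/2$, so $\V\subseteq\Eh$ on this event. On $\Eh$ we have $|S_{ab}-\Sigma_{ab}|\le|S_{ab}|/2$, so $4\Sigma_{ab}^2/9\le S_{ab}^2\le4\Sigma_{ab}^2$. The result follows from Theorem~\ref{thm:pop}.
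\end{proof}

The proof of Theorem~\ref{thm:upper} uses five lemmas. In them, $S$ is computed from $m\ge\ell$ observations, $\Sigma\preceq\beta I$, and $\Delta=S-\Sigma$.

For a random variable $Y\ge0$, we write $Y\lesssim y$ if for each $A\ge1$ there is a constant $C_A$ with $\|Y\|_{L^{A\ell}}\le C_Ay$. In the lemmas, $C_A$ depends only on $A$. This relation is preserved by sums, by products (H\"older's inequality), and by maxima of at most $p^2$ variables. By Markov's inequality, it implies $Y\le Cy$ with probability at least $1-p^{-2}$. We recall that $\chi^2_j\lesssim j+\ell$ and $|\chi^2_m/m-1|\lesssim\sqrt{\ell/m}$. These and the other standard concentration bounds used below can be found in \citet{vershynin}.

The first lemma is a known moment inequality \citep{rudelson,cgt}, stated with rank in place of dimension.

\begin{lemma}\label{lem:psd}
Let $W_i$ be finitely many independent positive semidefinite random matrices with finite moments, whose sum has rank at most $p$. For $q\ge\ell$,
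\[
\big\|\,\|\textstyle\sum_iW_i\|\,\big\|_{L^q}\le2\|\sum_i\E W_i\|+Cq\,\big\|\max_i\|W_i\|\big\|_{L^q}.
\]
\end{lemma}
\begin{proof}
The noncommutative Khintchine inequality states that, for fixed symmetric $A_i$ on a space of dimension at most $p$ and independent random signs $\epsilon_i$, the $L^q$ norm of $\|\sum\epsilon_iA_i\|$ is at most $C\sqrt q\,\|\sum A_i^2\|^{1/2}$. Symmetrize, and apply this conditionally on the $W_i$, on the range of their sum. Let $x$ be the left side of the claim and $y=\|\max_i\|W_i\|\|_{L^q}$. Since $\sum W_i^2\preceq\max_i\|W_i\|\sum W_i$, we obtain $x\le\|\sum\E W_i\|+C\sqrt{qxy}$. This implies the claim.
\end{proof}

\begin{lemma}\label{lem:row}
Let $U$ be a fixed subset of the unit ball of $\mathbb R^p$, and let $\omega(U)=\E\sup_{u\in U}|u^Tg|$ for $g\sim N(0,I)$. For each $a$,
\[
\sup_{u\in U}|u^T\Delta e_a|\lesssim\beta\,\{\omega(U)+\sqrt\ell\}/\sqrt m .
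\]
In particular, $\|\Delta\|_{\max}\lesssim\beta\sqrt{\ell/m}$. Also, for a fixed set $T$ and for $1\le k\le p$,
\begin{equation}\label{rows}
\sum_{b\in T}\Delta_{ab}^2\lesssim\frac{\beta^2(|T|+\ell)}{m},\qquad \max_{|T'|=k}\sum_{b\in T'}\Delta_{ab}^2\lesssim\frac{\beta^2k\log(ep/k)}{m}.
\end{equation}
\end{lemma}
\begin{proof}
Regressing $X$ on $X_a$ gives
\[
\Delta e_a=(S_{aa}/\Sigma_{aa}-1)\Sigma e_a+\sqrt{S_{aa}/m}\;\xi ,
\]
where $\xi$ is centered Gaussian, independent of $S_{aa}$, with covariance at most $\beta I$. The first term has norm $\lesssim\beta\sqrt{\ell/m}$, and $S_{aa}\lesssim\beta$. Gaussian comparison and concentration give $\sup_U|u^T\xi|\lesssim\sqrt\beta\{\omega(U)+\sqrt\ell\}$.

For \eqref{rows}, the unit vectors supported on $T$ have $\omega^2\le|T|$. The $k$-sparse unit vectors have $\omega^2\le Ck\log(ep/k)$, and $k\log(ep/k)\ge\ell$.
\end{proof}

The next lemma is a standard decoupling argument. It removes the dependence between features.

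\begin{lemma}\label{lem:dec}
Let $u_1,\dots,u_p,v_1,\dots,v_p$ be independent $N(0,I_m)$ vectors, and let $\Gamma_{ab}=u_a^Tv_b/m$. For any seminorm $\Phi$ on $p\times p$ matrices and any $q\ge1$, we have $\|\Phi(\Delta)\|_{L^q}\le2\beta\|\Phi(\Gamma)\|_{L^q}$.
\end{lemma}
\begin{proof}
Let $\mathbf X'$ be an independent copy of the $m\times p$ data matrix, with sample covariance $S'$. The matrices $U=(\mathbf X+\mathbf X')/\sqrt2$ and $V=(\mathbf X-\mathbf X')/\sqrt2$ are independent copies of $\mathbf X$, and $m(S-S')=U^TV+V^TU$. By Jensen's inequality, $\|\Phi(\Delta)\|_{L^q}\le2\|\Phi(U^TV/m)\|_{L^q}$. Now add to $U$ and $V$ independent matrices with $N(0,\beta I-\Sigma)$ rows. By Jensen's inequality this cannot decrease the right side, and the resulting product is distributed as $\beta\Gamma$.
\end{proof}

The following bound is of the type proved by \citet{levina} and \citet{cgt}. Their bounds have logarithmic factors on the first term, which would prevent us from obtaining the exact rate.

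\begin{lemma}\label{lem:mask}
Let $M$ be a fixed symmetric matrix, and let $r(M)$ be its largest Euclidean row norm. Then
\[
\|M\circ\Delta\|+\|L(M\circ\Delta)\|\lesssim\beta\left(\frac{\|M\|}{m}+r(M)\sqrt{\frac\ell m}+\frac{\ell\,\|M\|_{\max}}{\sqrt m}\right).
\]
\end{lemma}
\begin{proof}
Write $r=r(M)$. The $a$th row sum of $M\circ\Delta$ is $(Me_a)^T\Delta e_a$, whose absolute value is $\lesssim\beta r\sqrt{\ell/m}$ by Lemma~\ref{lem:row}. It therefore suffices to bound $\|M\circ\Delta\|$, and by Lemma~\ref{lem:dec} we may consider $M\circ\Gamma$ instead.

Let $z_a$ be the $a$th row of $M\circ\Gamma$, as a column vector. Given $u_a$, its coordinates are independent centered Gaussians with variances $M_{ab}^2\|u_a\|^2/m^2$. Hence
\[
\max_a\|z_a\|^2\lesssim(r^2+\ell\|M\|_{\max}^2)/m .
\]
Given $v=(v_1,\dots,v_p)$, the $z_a$ are independent. The matrix $\sum_a\E(z_az_a^T\mid v)$ has entries
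\[
(M^2)_{bc}\,v_b^Tv_c/m^2=y_b^Ty_c/m^2,\qquad y_b=Me_b\otimes v_b ,
\]
so its norm is $\|\sum_by_by_b^T\|/m^2$. The $y_b$ are independent, with $\sum_b\E y_by_b^T=M^2\otimes I$ and $\max_b\|y_b\|^2\lesssim mr^2$. Lemma~\ref{lem:psd} gives $\|\sum_by_by_b^T\|\lesssim\|M\|^2+\ell mr^2$. A second application of Lemma~\ref{lem:psd}, conditional on $v$, now gives
\[
\|M\circ\Gamma\|^2=\Big\|\sum_az_az_a^T\Big\|\lesssim\frac{\|M\|^2}{m^2}+\frac{\ell r^2}{m}+\frac{\ell^2\|M\|_{\max}^2}{m}.\qedhere
\]
\end{proof}

On pairs with large covariance, we need to bound the noise relative to the Laplacian itself.

\begin{lemma}\label{lem:rel}
For any fixed graph $G$ on $\{1,\dots,p\}$,
\[
\sup_{f\ne0}\frac{\sum_{a,b}G_{ab}\Delta_{ab}^2(f_a-f_b)^2}{f^T\{L(G)+\ell^2I\}f}\lesssim\frac{\beta^2}{m}.
\]
\end{lemma}
\begin{proof}
The square root of the left side is a seminorm of $\Delta$. By Lemma~\ref{lem:dec}, it suffices to prove the bound $1/m$ with $\Gamma$ in place of $\Delta$. Let $N_a$ be the neighborhood of $a$ in $G$, and $g_a=|N_a|$. Conditioning on $u_a$ shows that
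\[
\|\Gamma\|_{\max}^2\lesssim\frac\ell m,\qquad Y\equiv\max_a\frac{\sum_{b\in N_a}\Gamma_{ab}^2}{g_a+\ell}\lesssim\frac1m .
\]
Let $\bar f_a$ be the average of $f$ over $N_a$ if $g_a>\ell$, and let $\bar f_a=f_a$ otherwise. In both cases,
\begin{equation}\label{pyth}
g_a(f_a-\bar f_a)^2+\sum_{b\in N_a}(f_b-\bar f_a)^2=\sum_{b\in N_a}(f_a-f_b)^2 .
\end{equation}
Define positive semidefinite matrices $Q_a$ by $f^TQ_af=\sum_{b\in N_a}\Gamma_{ab}^2(f_b-\bar f_a)^2$. Since $f_a=\bar f_a$ unless $g_a>\ell$, we have
\begin{align*}
\sum_{a,b}G_{ab}\Gamma_{ab}^2(f_a-f_b)^2&\le4Y\sum_ag_a(f_a-\bar f_a)^2+2\sum_af^TQ_af\\
&\le8Yf^TL(G)f+2\sum_af^TQ_af .
\end{align*}
It remains to control $\sum_aQ_a$. Given $v$, the $Q_a$ are independent, and \eqref{pyth} gives
\[
\sum_a\E(Q_a\mid v)\preceq2m^{-2}\max_b\|v_b\|^2\,L(G).
\]
If $g_a>\ell$, then $\|Q_a\|\le\|\Gamma\|_{\max}^2$, because $\sum_{b\in N_a}(f_b-\bar f_a)^2\le\|f\|^2$. If $g_a\le\ell$, then $\|Q_a\|\le2\sum_{b\in N_a}\Gamma_{ab}^2\le4\ell Y$. Thus $\max_a\|Q_a\|\lesssim\ell/m$.

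Let $P=\{L(G)+\ell^2I\}^{-1/2}$. The conditional mean of $\sum_aPQ_aP$ has norm $\lesssim1/m$, and $\max_a\|PQ_aP\|\lesssim1/(\ell m)$. Lemma~\ref{lem:psd}, conditional on $v$, gives $\|\sum_aPQ_aP\|\lesssim1/m$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $\Delta^{(j)}=S^{(j)}-\Sigma$, $t=\tau/\sqrt m$, and $k=\lceil d_*^2/\ell\rceil\le p$. The function $x\log(ep\ell/x^2)$ is concave and is at least $\ell$ at both ends of $[1,\sqrt{p\ell}]$, so $\psi\ge\ell$. We may assume that $m\ge\psi$ and $m\ge n/6$. From \eqref{psi},
\begin{equation}\label{sizes}
C_0\le\tau^2\le3C_0\ell,\qquad k\ell\le d_*^2+\ell\le2\psi^2,\qquad k\ell\tau^2\le4C_0\psi^2 .
\end{equation}
Divide the pairs $a\ne b$ into the fixed graph $G=\{(a,b):|\Sigma_{ab}|\ge t/2\}$ and its complement $G^c$. Put $F=B\circ G^c$ and $N=S^{(1)}\circ S^{(2)}-\Sigma\circ\Sigma$. Then
\begin{equation}\label{decomp}
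\Lh=L(B\circ\Sigma\circ\Sigma)+L(F\circ N)+L(B\circ G\circ N).
\end{equation}
We bound the three terms on a bounded number of events, each of probability at least $1-p^{-2}$. The constants $C_1,C_2,C_3$ below depend only on $\beta$, and $C_0$ is chosen in terms of them. The constant $C$, and the constants in $\lesssim$, may also depend on $\alpha$ and $C_0$.

\emph{The first term.} By \eqref{pop1}, it is at most $\beta^4\Lambda$. For a lower bound we use \eqref{pop2}, and must account for the pairs in $\V\setminus B$. There are none if $d\ge\sqrt{p\ell}$. Otherwise, each such pair has $\Sigma_{ab}^2\le2t^2+2(\Delta^{(0)}_{ab})^2$. The fixed graph $\V$ has degree at most $d$, so by \eqref{rows} these quantities sum, in each row, to at most $2dt^2+C(d+\ell)/m\le C\psi/m$. Hence
\begin{equation}\label{t1}
\frac{\alpha^4}{4}\Lambda-\frac{C\psi}{m}I\preceq L(B\circ\Sigma\circ\Sigma)\preceq\beta^4\Lambda .
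\end{equation}
The lower bound in \eqref{t1} is our only use of the assumption on the degree.

\emph{The second term.} We first show that $F$ has degree at most $k$. This is trivial if $d\ge\sqrt{p\ell}$, since then $k=p$. Otherwise $|\Delta^{(0)}_{ab}|>t/2$ on $F$, so any $k$ such entries in one row have sum of squares exceeding $k\tau^2/(4m)$. By \eqref{rows}, every sum of $k$ squared entries of a row is at most
\[
C_1k\log(ep/k)/m\le C_1k\tau^2/(C_0m).
\]
The claim follows if $C_0\ge4C_1$.

Now condition on $S^{(0)}$, and write
\[
F\circ N=M_1\circ\Delta^{(2)}+M_2\circ\Delta^{(1)},\qquad M_1=F\circ\Sigma,\quad M_2=M_1+F\circ\Delta^{(2)} .
\]
We have $\|M_1\|_{\max}\le t$ and $r(M_1)\le\sqrt k\,t$. Each row of $M_1$ has at most $k$ nonzero entries and Euclidean norm at most $\beta$, so its absolute sum is at most $\beta\sqrt k$. Thus $\|M_1\|\le\beta\sqrt k$. Lemmas~\ref{lem:row} and~\ref{lem:mask} give
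\begin{gather*}
\|F\circ\Delta^{(2)}\|_{\max}\lesssim\sqrt{\ell/m},\qquad r(F\circ\Delta^{(2)})\lesssim\sqrt{(k+\ell)/m},\\
\|F\circ\Delta^{(2)}\|\lesssim k/m+\sqrt{k\ell/m}+\ell/\sqrt m .
\end{gather*}
By \eqref{sizes} and $m\ge\psi\ge\ell$, it follows that for $i=1,2$,
\[
\|M_i\|\lesssim\psi,\qquad r(M_i)\lesssim\psi/\sqrt{\ell m},\qquad\|M_i\|_{\max}\lesssim\sqrt{\ell/m}.
\]
Apply Lemma~\ref{lem:mask} to $M_1$, and conditionally on $S^{(2)}$ to $M_2$. This yields
\begin{equation}\label{t2}
\|L(F\circ N)\|\le C(\psi+\ell^{3/2})/m .
\end{equation}

\emph{The third term.} Expanding the product in $N$ shows that
\[
|N_{ab}|\le\tfrac12\Sigma_{ab}^2+\tfrac32(\Delta^{(1)}_{ab})^2+\tfrac32(\Delta^{(2)}_{ab})^2 .
\]
By the definition of $G$ and \eqref{pop1}, $L(G)\preceq4t^{-2}\beta^4\Lambda\preceq4mC_0^{-1}\beta^4\Lambda$. Hence Lemma~\ref{lem:rel} gives, for $j=1,2$,
\begin{equation}\label{relG}
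L(G\circ\Delta^{(j)}\circ\Delta^{(j)})\preceq\frac{C_2}{m}\{L(G)+\ell^2I\}\preceq\frac{\alpha^4}{48}\Lambda+\frac{C_2\ell^2}{m}I ,
\end{equation}
provided that $C_0\ge192\,C_2\beta^4/\alpha^4$. Therefore
\begin{equation}\label{t3}
\pm L(B\circ G\circ N)\preceq\frac12L(B\circ\Sigma\circ\Sigma)+\frac{\alpha^4}{16}\Lambda+\frac{3C_2\ell^2}{m}I .
\end{equation}

\emph{Conclusion.} Substituting \eqref{t2} and \eqref{t3} into \eqref{decomp}, and then using \eqref{t1}, proves \eqref{main} with $\psi+\ell^2$ in place of $\psi$. If $d\ge p^{1/3}$, then $\ell^2\le Cp^{1/3}\le C\psi$, and we are done.

If $d<p^{1/3}$, then $t^2\ge C_0\ell/(3m)$. By Lemma~\ref{lem:row}, $\|\Delta^{(j)}\|_{\max}^2\le C_3\ell/m\le3C_3t^2/C_0$ for $j=0,1,2$. For $C_0$ large, this has two consequences. First, $F$ is empty, so the second term vanishes. Second, $(\Delta^{(j)}_{ab})^2\le\alpha^4\Sigma_{ab}^2/(48\beta^4)$ on $G$, so the left side of \eqref{relG} is at most $\alpha^4\Lambda/48$. The terms in $\ell^{3/2}$ and $\ell^2$ are then absent, and \eqref{main} follows.
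\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}}
\begin{proof}
For a node $j$ and a vector $u$ with $u_j=0$ and $\|u\|^2=h\le1/2$, let $\Sigma_{j,u}=I+e_ju^T+ue_j^T$. Its eigenvalues lie in $[1-\sqrt h,1+\sqrt h]$, and its inverse is
\[
I+(uu^T+he_je_j^T-e_ju^T-ue_j^T)/(1-h).
\]
Its graph is therefore a clique on $j$ and the support of $u$, and $\Lambda_{jj}\ge h$.

Let $\mathcal L_{j,u}$ be the likelihood ratio of $n$ observations from this model with respect to $\Sigma=I$, and let $\E_0$ denote expectation under $\Sigma=I$. For covariance matrices $I+A$ and $I+A'$ with $\|A\|,\|A'\|<1$, a Gaussian integral shows that the product of the likelihood ratios has null expectation $\det(I-AA')^{-n/2}$. Thus, if $u$ and $u'$ both vanish at $j$ and $j'$,
\begin{equation}\label{second}
\E_0\,\mathcal L_{j,u}\mathcal L_{j',u'}=\begin{cases}(1-u^Tu')^{-n},&j=j',\\ 1,&j\ne j'.\end{cases}
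\end{equation}
Below, $c_1\le1/100$ is a sufficiently small constant depending on $\alpha$ and $\beta$.

(a) Let $k=\lfloor d_*\rfloor$ and $h=c_1\min\{\psi/n,1\}$. Among the first $\lfloor p/2\rfloor$ nodes, choose $k$ disjoint groups of a common size $s\ge p/(4k)$. This is possible for large $p$. Draw $u$ by choosing one node uniformly from each group and giving it the value $\pm\sqrt{h/k}$, with a random sign. Draw $j$ uniformly from the last $\lceil p/2\rceil$ nodes. Every resulting model satisfies Assumption~\ref{a1} and has maximum degree $k\le d$.

For $|x|\le1/2$ we have $(1-x)^{-n}\le1+e^{2nx}$. By \eqref{second}, the chi-squared divergence of this mixture from the null is at most
\[
\frac2p\,\E e^{2nu^Tu'}=\frac2p\left\{1+\frac{\cosh(2nh/k)-1}{s}\right\}^k\le\frac2p\exp\left[\frac{4k^2}{p}\{\cosh(2nh/k)-1\}\right].
\]
Put $z=p\ell/d_*^2\ge1$. Then $2nh/k\le4c_1\log(ez)$, and convexity gives $\cosh(2nh/k)-1\le4c_1ez$. The exponent is thus at most $16ec_1\ell\le\ell/2$, and the divergence is at most $2p^{-1/2}$. Hence the two error probabilities of any test sum to at least $1-o(1)$.

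Suppose that \eqref{approx} holds with $\delta<h/(2R)$. Then $\max_a\Lh_{aa}\le\delta$ under the null, while $\Lh_{jj}\ge h/R-\delta>\delta$ under $\Sigma_{j,u}$. This defines a test, so \eqref{approx} fails with probability at least $1/2-o(1)$ under one of the models.

(b) Let $h=c_1\min\{\sqrt p/n,1\}$. Take disjoint sets $T_1,T_2$ of $s=\lfloor p/4\rfloor$ nodes, and let $T_0$ be the remaining nodes. The features $Z$ indexed by $T_1\cup T_2$ are independent standard normals. Independently for each $j\in T_0$, draw a uniform label $\pi_j\in\{1,2\}$ and a vector $u^{(j)}$ with independent entries $\pm\sqrt{h/s}$ on $T_{\pi_j}$ and zeros elsewhere. Set
\[
X_j=Z^Tu^{(j)}+\sqrt{1-h}\,\epsilon_j ,
\]
with independent standard normal $\epsilon_j$. With probability $1-o(1)$, the matrix with rows $u^{(j)}$ has norm at most $C\sqrt h$, by the usual bound for matrices with independent bounded centered entries. Assumption~\ref{a1} then holds.

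Given $Z$, the features other than $X_j$ carry no information about $\pi_j$. Given $\pi_j$, the $n$ observations of $(Z,X_j)$ have chi-squared divergence at most $\E e^{2n|x|}-1$ from the standard normal law, by \eqref{second}. Here $x$ is $h$ times the mean of $s$ independent random signs. Since $nh/\sqrt s\le3c_1$, this is at most $0.01$ for small $c_1$. The laws under the two labels are then within total variation distance $0.1$. So any procedure mislabels at least $0.45|T_0|$ nodes in expectation.

Now choose $\widehat A$ to minimize $\cuth(A)$ over $T_1\subseteq A\subseteq T_1\cup T_0$, and give label 1 to the nodes of $T_0\cap\widehat A$. The true labeling has cut zero, so \eqref{weak} implies $\cut(\widehat A)\le2R\delta p$. For $j\in T_0$ and $b\in T_1\cup T_2$ we have $\Theta_{jb}=-u^{(j)}_b/(1-h)$, so each mislabeled node adds at least $h$ to $\cut(\widehat A)$. If $\delta\le h/(40R)$, at most $0.1|T_0|$ nodes are mislabeled. Were \eqref{weak} to hold with probability at least $3/4$ under every model satisfying Assumption~\ref{a1}, the expected number would be at most $(0.35+o(1))|T_0|$, a contradiction.
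\end{proof}

\noindent{\bf Proof of Corollary~\ref{cor}}
\begin{proof}
Let $\Sigma_\Pi$ be the block-diagonal part of $\Sigma$, and let $T=\Sigma_\Pi^{-1/2}(\Sigma-\Sigma_\Pi)\Sigma_\Pi^{-1/2}$, with eigenvalues $t_i$. Since $\alpha I\preceq\Sigma_\Pi\preceq\beta I$, we have $1+t_i\in[\alpha/\beta,\beta/\alpha]$. Also $\mathrm{tr}\,T=0$. Therefore, up to factors depending only on $\alpha$ and $\beta$,
\[
\mathcal I(\Pi)=\frac12\sum_i\{t_i-\log(1+t_i)\}\asymp\|\Sigma-\Sigma_\Pi\|_F^2=\sum_{A\in\Pi}\mathbf 1_A^TL(\Sigma\circ\Sigma)\mathbf 1_A\asymp\sum_{A\in\Pi}\cut(A),
\]
where the last step uses \eqref{pop1}. Both claims follow by applying \eqref{main} to the vectors $\mathbf 1_A$, since $\cut(A)=\cut(A^c)$ and $\sum_{A\in\Pi}|A|=p$.
\end{proof}

Our last lemma shows that Ising models satisfy the lower bound in Assumption~\ref{a1} automatically.

\begin{lemma}\label{lem:ising}
If $|h_a|+\sum_b|J_{ab}|\le w$ for all $a$, then $\Sigma\succeq\{(1+w)\cosh^2w\}^{-1}I$.
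\end{lemma}
\begin{proof}
Let $\phi_a=h_a+\sum_bJ_{ab}X_b$ and $\eta_a=X_a-\tanh\phi_a$. Given the other coordinates, $\eta_a$ has mean zero and $\eta_aX_a$ has mean $\cosh^{-2}\phi_a$. Thus $\E\eta_aX_b=0$ for $b\ne a$, and
\[
s_a\equiv\E\eta_aX_a=\E\eta_a^2\ge\cosh^{-2}w .
\]
For $b\ne a$, we can write $\eta_b=g_0+X_ag_1$, where $g_0$ and $g_1$ do not depend on $X_a$ and $|g_1|\le|J_{ab}|$. Hence $|\E\eta_a\eta_b|\le|J_{ab}|s_a$. For any vector $v$, it follows that
\[
\mathrm{Var}(v^T\eta)\le\sum_av_a^2\sum_b|\E\eta_a\eta_b|\le(1+w)\sum_av_a^2s_a,\qquad \mathrm{Cov}(v^T\eta,v^TX)=\sum_av_a^2s_a .
\]
The Cauchy--Schwarz inequality gives $\mathrm{Var}(v^TX)\ge\sum_av_a^2s_a/(1+w)$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:ising}}
\begin{proof}
Let $K=J_{A,A^c}$. For $z\in[-1,1]^{A^c}$, consider the Ising model on $A$ with couplings $J_{A,A}$ and fields $h_A+Kz$. Let $\mu(z)$ and $\Sigma(z)$ be its mean and covariance. Lemma~\ref{lem:ising} applies to this model, so $\Sigma(z)\succeq\alpha I$. The Jacobian of $\mu$ is $\Sigma(z)K$, and integrating along a segment gives
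\[
\{\mu(z)-\mu(z')\}^TK(z-z')\ge\alpha\|K(z-z')\|^2 .
\]
Let $Y$ and $Y'$ be independent copies of $X_{A^c}$. Since $\E(X_A\mid X_{A^c})=\mu(X_{A^c})$,
\begin{align*}
\sum_{a\in A,\,b\notin A}J_{ab}\Sigma_{ab}&=\tfrac12\E\big[\{\mu(Y)-\mu(Y')\}^TK(Y-Y')\big]\\
&\ge\tfrac\alpha2\E\|K(Y-Y')\|^2=\alpha\,\mathrm{tr}(K\Sigma_{A^c,A^c}K^T)\ge\alpha^2\|K\|_F^2 ,
\end{align*}
using Lemma~\ref{lem:ising} once more. This proves \eqref{ising}.

Let $\V=\{(a,b):J_{ab}\Sigma_{ab}>\alpha^2J_{ab}^2/2\}$. The pairs in $\V$ contribute at least $\alpha^2\cut_J(A)/2$ to the left side of \eqref{ising}, and each contributes at most $|J_{ab}|\le J_{ab}^2/\kappa$. By Hoeffding's inequality, all sample covariances are within $\gamma/2$ of their targets with probability at least $1-p^{-2}$. On this event $\V\subseteq\Eh$, which proves the bound on cuts and shows that $\Eh$ does not split a true component. Features in different components have zero covariance, so $\Eh$ does not join two components either.
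\end{proof}

\end{document}
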